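# A NONFINITENESS PROOF FOR ALL NONNEGATIVE TABLEAU CUTS WHEN TIES AMONG OPTIMAL BASES ARE BROKEN ARBITRARILY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Call a valid inequality

$$\sum_{j\in R}\pi_jx_j\ge 1,\qquad \pi_j\ge 0,$$

in the nonbasic variables of an optimal tableau a *tableau cut*. Dantzig cuts, Gomory cuts, intersection cuts and corner polyhedron cuts are all of this kind. We prove that no rule for choosing tableau cuts gives a finite algorithm for pure integer programming if the linear programming step may return any optimal basis. One bounded program in three variables, with a constant objective, defeats every rule. Three is the least possible number of variables.

We also give a 0-1 program on which each Gomory cut describes the whole corner polyhedron, and yet the dual simplex method, with suitably broken ties, keeps the bound at 1 forever while the optimum is 0. Finally, we answer a question of Bowman and Nemhauser: with complete reoptimization after every cut, their modified Dantzig cuts are not finite, even when no ties occur.

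---

We study the program

$$\max x_0=\sum_j c_jx_j\quad\text{subject to}\quad \sum_j a_{ij}x_j=b_i\ \ (i=1,\dots,m),\qquad x_j\ge0\text{ and integer}, \tag{1}$$

with integer data and a bounded linear programming relaxation. An optimal basis of the relaxation, with nonbasic index set $R$, gives the tableau

$$x_i=y_{i0}-\sum_{j\in R}y_{ij}x_j. \tag{2}$$

When some $y_{u0}$ is fractional, a cutting plane method removes the current vertex by a new inequality, usually of the form

$$\sum_{j\in R}\pi_jx_j\ge1,\qquad \pi_j\ge0. \tag{3}$$

We call (3) a *tableau cut* if every feasible solution of (1) satisfies it, however the coefficients were found.

Dantzig [6] takes all $\pi_j=1$. Charnes and Cooper [4] keep only the terms with $y_{uj}\ne0$, and Bowman and Nemhauser [3] only those with $y_{uj}$ fractional. Gomory's fractional cut [10] is $\sum_{j\in R} f_{uj}x_j\ge f_{u0}$, where $f_{uj}$ is the fractional part of $y_{uj}$. His mixed integer cut [9] and the intersection cuts of Balas [1] also have the form (3). So does every inequality that separates the vertex from a nonempty *corner polyhedron* [11]. This is the convex hull of the integer solutions of (2) in which only the nonbasic variables are required to be nonnegative.

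Which of these cuts give a finite algorithm? Gomory and Hoffman [12] showed that Dantzig's do not. Gomory [10] showed that his own do, under a lexicographic pivot rule. Bowman and Nemhauser [3] obtained finiteness for the two modified Dantzig cuts by using the lexicographic rule and sometimes cutting at infeasible bases. They left open whether feasibility can always be restored first, and they raised the question of the weakest cut that permits a finite method.

Both finiteness proofs control the choice of basis as well as the cut. Gomory remarked that he did not claim the lexicographic method to be necessary; see He and Lee [13]. The experiments of Zanette, Fischetti and Balas [17] indicate that it matters greatly. A recent preprint [16] gives Gomory methods that are finite with any subroutine returning an optimal basis, but its algorithm contains further steps, called pushes.

We show that some such control is unavoidable. If one only alternates between solving and cutting, then no tableau cuts are strong enough (Theorem 1). Even the full corner polyhedron can leave the bound at a wrong value (Theorem 2). The open question of [3] has a negative answer (Theorem 3).

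The earlier nonconvergence examples known to us concern particular cuts or algorithms. Besides [12], they include those of Mathis [15] for the rudimentary primal method and of Basu, Conforti, Di Summa and Jiang [2, Remark 19] for a planar split cut method. Our construction preserves a thin cap over an integer polytope, as does the mixed integer example of Cook, Kannan and Schrijver [5]. There the cap survives because split cuts are too weak. Here one Gomory cut from the right basis would remove it, but that basis is never returned.

## THE ALGORITHM

1. Find an optimal basis of the current linear program. Stop if the program is infeasible or if the original variables are all integer.

2. Adjoin one or more tableau cuts for this basis, finitely many in all.

3. Delete earlier cuts if desired, and return to step 1.

A *cut rule* is any way of carrying out steps 2 and 3. It may use all the data, the whole history of the run, and unlimited computation. A *basis rule* decides which optimal basis step 1 returns.

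It is convenient to write the feasible set as a system of *rows* $\alpha_i\cdot X\le\beta_i$ in $n$ integer variables, with any sign restrictions counted among the rows. The variables of (1) are then the slacks $s_i=\beta_i-\alpha_i\cdot X$. When we count variables, we mean $n$.

A feasible basis is specified by a set $R$ of $n$ rows that have independent normals and are tight at a feasible point. Write $\operatorname{cone}(R)$ for the set of nonnegative combinations of these normals. A tableau cut is exactly a valid inequality that is violated at the basic point and has its normal in $\operatorname{cone}(R)$.

## NONFINITENESS PROOF

Let $F\subset\mathbb R^k$, $k\ge1$, be a $k$-dimensional polytope with integer vertices. Consider a finite system of rows

$$g_i\cdot w+h_i\eta\le\beta_i,\qquad (w,\eta)\in\mathbb R^k\times\mathbb R,$$

with bounded solution set $P$. We say that the system *overhangs* $F$ if

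(i) $\{w:(w,0)\in P\}=F$;

(ii) $P$ contains no integer point with $\eta>0$;

(iii) no row has both $g_i=0$ and $h_i>0$.

Condition (iii) says only that no upper bound on $\eta$ is written explicitly. For example,

$$\pm w_1+2\eta\le1,\qquad \pm w_2+2\eta\le1,\qquad \pm(w_1-w_2)+2\eta\le1,\qquad \eta\ge0 \tag{4}$$

overhangs the hexagon with vertices $\pm(1,0)$, $\pm(0,1)$, $\pm(1,1)$. It takes the form (1) in the nonnegative variables $w_1+1$, $w_2+1$, $\eta$ and the slacks.

**THEOREM 1:** Let the objective be zero, so that every feasible basis is optimal.

(a) Suppose that the vertices of $F$ do not all lie on two parallel hyperplanes. Then for every system overhanging $F$ there is one basis rule under which the algorithm never stops, whatever the cut rule. This applies in particular to (4).

(b) Suppose that the vertices of $F$ do lie on two parallel hyperplanes. Then some rational system overhanging $F$ is solved with at most one tableau cut, whatever the basis rule.

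Let $e=(0,\dots,0,1)$. A *side basis* is a feasible basis $R$ such that its point has $\eta>0$ and $e\notin\operatorname{cone}(R)$. The basis rule in part (a) is always to return a side basis.

**LEMMA:** Under the hypothesis of part (a), every system overhanging $F$ has a side basis.

**PROOF:** Let $w^0$ be interior to $F$. A row with $g_i\neq0$ has positive slack at $(w^0,0)$. A row with $g_i=0$ has $h_i\le0\le\beta_i$, by (iii) and (i). Hence $(w^0,\eta)\in P$ for small $\eta>0$. So $P^+=P\cap\{\eta\ge0\}$ is a polytope of dimension $k+1$, and $F\times\{0\}$ is one of its facets. For each other facet choose a row that defines it.

We use the standard fact that the normal fan of a full-dimensional polytope can be refined to a simplicial fan with the same rays, for instance by a pulling triangulation [7]. Fix such a refinement for $P^+$. Call a maximal cone of the refinement *upper* if it lies in the normal cone of a vertex with $\eta>0$. The $k+1$ generators of an upper cone are normals of rows tight at that vertex, so they form a feasible basis.

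Suppose there is no side basis. Then every upper cone contains $e$. The vector $e$ lies in the relative interior of exactly one cone of the refinement, and that cone is a face of every cone containing $e$. Let $I$ be the set of rows generating it. Then

$$e=\sum_{i\in I}\lambda_i(g_i,h_i),\qquad \lambda_i>0,$$

and the generators of every upper cone include $I$.

The rows of $I$ are all tight at some vertex of height $\eta^*>0$. Therefore

$$\sum_{i\in I}\lambda_is_i(w,\eta)=\eta^*-\eta. \tag{5}$$

Also $g_i\ne0$ for each $i\in I$. Otherwise the nonzero normal of row $i$ would have $h_i<0\le\beta_i$, and the row could not be tight at positive height.

Now take any vertex $q$ of $F$. The vertex $(q,0)$ of $P^+$ does not maximize $\eta$, so an edge joins it to a vertex $v$ with $\eta>0$. The normal cone of this edge is a $k$-dimensional face of the normal cone of $v$. Some upper cone consequently has $k$ of its $k+1$ generators in that face. The corresponding rows are tight along the edge, and in particular at $(q,0)$. Since the generators of this cone include $I$, at most one row of $I$ has positive slack at $(q,0)$.

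Fix $i\in I$. By (5), the function $\lambda_is_i(w,0)$ equals $0$ or $\eta^*$ at every vertex of $F$. It is a nonconstant affine function, because $g_i\ne0$. The vertices of $F$ thus lie on two parallel hyperplanes, contrary to hypothesis. ∎

**PROOF OF THEOREM 1:** (a) Suppose the current system overhangs $F$. By the lemma, step 1 can return a side basis $R$. Its point is not integer, by (ii), so the algorithm continues.

Every tableau cut holds at the feasible integer points $(q,0)$, where $q$ is a vertex of $F$. It therefore holds on $F\times\{0\}$. Its normal lies in $\operatorname{cone}(R)$, and so is not a positive multiple of $e$. Thus (i) and (iii) survive step 2.

The original rows are never deleted, so boundedness, (i) and (ii) survive step 3, as does (iii). The new system again overhangs $F$, and the argument repeats indefinitely.

Two parallel lines contain at most four vertices of a convex polygon, so this covers (4).

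(b) There is a nonconstant affine function $\ell$ that equals 0 or 1 at each vertex of $F$. It is rational, because the vertices are integer and affinely span $\mathbb R^k$. Take rational rows describing $F$, with no term in $\eta$, together with

$$\eta\ge0,\qquad \eta\le\ell(w),\qquad \eta\le1-\ell(w).$$

This system overhangs $F$, and its vertices with $\eta=0$ are integer.

At a feasible basis with $\eta>0$ we have $0<\ell(w)<1$, so $w$ is not a vertex of $F$. The tight rows of $F$ then have rank at most $k-1$, and the basis must contain both of the last two rows. Their slacks sum to $1-2\eta$. Hence $\eta\le0$ is a tableau cut. Once it is added, every vertex is integer. ∎

A zero objective is not essential. One may adjoin a variable $0\le x_0\le1$ and maximize it. The proof of (a) then applies on the optimal face $x_0=1$, with the row $x_0\le1$ included in each basis.

## CUTS FROM THE CORNER POLYHEDRON

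In Theorem 1 the optimal face contains integer points, and step 1 is treated as a black box. The next example has no integer point on the optimal face, and it is reoptimized by the dual simplex method.

**THEOREM 2:** There is a 0-1 program in six variables, with optimal value 0, on which the algorithm has an infinite run with the following properties. In this run each cut is Gomory's fractional cut from the first fractional row, and all cuts are retained.

(a) Every basic solution returned is primal nondegenerate and has value 1.

(b) Each cut, together with the nonnegativity of the nonbasic variables, describes the corner polyhedron exactly.

(c) Each optimal basis is reached from the preceding one by at most four dual simplex pivots, with a suitable choice of violated rows and of ties in the ratio test.

The same sequence of bases remains a run if any further inequalities valid for these corner polyhedra are added.

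**PROOF:** Put $g_1=(1,0)$, $g_2=(0,1)$ and $g_{t+1}=g_t-g_{t-1}$. These vectors run cyclically through the six normals of the hexagon in (4), and

$$g_{t+3}=-g_t,\qquad g_t=g_{t-6}=g_{t-1}+g_{t-5}. \tag{6}$$

Any two nonparallel vectors of the sequence form a basis of $\mathbb Z^2$.

Let $p_1,p_2,p_3,\ldots=3,4,5,7,9,12,16,\ldots$ be the Padovan numbers, defined by $p_t=p_{t-2}+p_{t-3}$. By induction, $p_t<p_{t+1}<2p_t$.

The variables, in order, are $x_0,z,w_1^+,w_1^-,w_2^+,w_2^-$, each between 0 and 1. Write $w_i=w_i^+-w_i^-$ and

$$s_t=z-g_t\cdot w-p_t(1-z).$$

The program is

$$\begin{aligned}
\max x_0\quad\text{subject to}\quad & s_1,\dots,s_6\ge0,\\
& 7w_i^++x_0\le7,\quad 7w_i^-+x_0\le7\qquad(i=1,2),\\
& 2(w_1^++w_1^-+w_2^++w_2^-)\ge x_0 .
\end{aligned} \tag{7}$$

In an integer solution with $x_0=1$, the second line forces all $w_i^\pm=0$, and the third line then fails. The point with $z=1$ and all other variables zero is feasible. The optimal value is therefore 0.

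Number the rounds $t=7,8,\dots$. We show by induction that round $t$ begins with the rows $s_1,\dots,s_{t-1}$ present and adds the cut $s_t\ge0$. Its nonbasic variables will be

$$s_{t-6},\quad s_{t-5},\quad s_{t-1},\quad 1-x_0,\quad\text{and one of }w_i^+,\ w_i^-\text{ for each } i. \tag{8}$$

*The vertex.* Let $a=p_{t-6}$, $b=p_{t-5}$ and $c=p_{t-4}$. Then

$$p_{t-3}=a+b,\qquad p_{t-2}=b+c,\qquad p_{t-1}=a+b+c,\qquad p_t=a+2b+c=p_{t-1}+p_{t-5}.$$

Put $D=2b+c+1$. By (6), $s_{t-1}+s_{t-5}-s_{t-6}=z-(2b+c)(1-z)$. The tableau row of $z$ is thus

$$z=\frac{D-1}{D}+\frac{s_{t-1}+s_{t-5}-s_{t-6}}{D}. \tag{9}$$

At the basic solution $1-z=1/D$, and

$$g_{t-6}\cdot w=\frac{2b+c-a}{D},\qquad g_{t-5}\cdot w=\frac{b+c}{D},\qquad g_{t-1}\cdot w=\frac{b-a}{D}. \tag{10}$$

Since $g_{t-4}=-g_{t-1}$, $g_{t-3}=-g_{t-6}$ and $g_{t-2}=-g_{t-5}$, we obtain

$$s_{t-4}=\frac{3b-a}{D},\qquad s_{t-3}=\frac{3b+2c-2a}{D},\qquad s_{t-2}=\frac{2b+c}{D}.$$

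These values are positive. All older slacks are positive as well, because $s_j-s_{j+6}=(p_{j+6}-p_j)(1-z)>0$.

The three numbers in (10) are positive and decreasing. From $c<a+b$ and $b<2a$ we get $D\le7a$. The first number, $1-(a+1)/D$, is therefore below $6/7$. The second exceeds $1/2$, since $c>1$.

Now $|w_1|$ and $|w_2|$ are two of these three numbers. In (8) take $w_i^-$ nonbasic if $w_i>0$, and $w_i^+$ nonbasic otherwise. Then $w_i^++w_i^-=|w_i|$, and every row outside (8) holds strictly at $x_0=1$. The basis is feasible and nondegenerate. It is optimal because the reduced cost of $1-x_0$ is 1 and all other reduced costs are 0. This proves (a).

*The cut.* The first fractional variable is $z$. By (9), its Gomory cut is

$$\frac{D-1}{D}\,(s_{t-1}+s_{t-5})+\frac1D\,s_{t-6}\ \ge\ \frac{D-1}{D}. \tag{11}$$

The slack of (11) is $s_{t-1}+s_{t-5}-z$. This equals $s_t$, by (6) and the identity $p_t=p_{t-1}+p_{t-5}$.

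Give nonnegative integer values to the variables (8). By (9), $z$ is an integer exactly when

$$s_{t-1}+s_{t-5}-s_{t-6}\equiv1\pmod D. \tag{12}$$

In that case $g_{t-1}\cdot w$ and $g_{t-5}\cdot w$ are integers, and hence so are $w$ and all the other variables. The corner polyhedron is therefore the convex hull of the nonnegative integer solutions of (12).

Each such solution has $s_{t-1}+s_{t-5}\ge1$ or $s_{t-6}\ge D-1$, and so satisfies (11). Conversely, the part of the nonnegative orthant satisfying (11) has three vertices. They are $s_{t-1}=1$, $s_{t-5}=1$ and $s_{t-6}=D-1$, each with the other coordinates zero. All three solve (12), and adding $D$ to any coordinate preserves (12). This proves (b).

*The pivots.* In a violated row, consider any nonbasic variable other than $1-x_0$ whose increase raises the basic variable. It has ratio zero, so it is a permitted choice in the dual simplex ratio test. The pivot leaves the objective row unchanged.

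First pivot in the row of $s_t$, making $s_{t-6}$ basic. Its coefficient in (11) is positive. Now $z=s_{t-1}+s_{t-5}-s_t$. Put $H=p_{t-1}+p_{t-4}$. From $s_{t-1}+s_{t-4}=2z-H(1-z)$ we get

$$s_{t-4}=-H+(H+1)s_{t-1}+(H+2)(s_{t-5}-s_t).$$

This row is violated. Pivot in it, making $s_{t-1}$ basic. The nonbasic slacks $s_j$ are now $s_{t-5},s_{t-4},s_t$, as required in round $t+1$.

If some $w_i$ has changed sign, the basic member of the pair $w_i^+,w_i^-$ is negative. Its row has coefficient $+1$ on the other member, and one pivot exchanges them. After at most two such exchanges we have the basis (8) for round $t+1$. This proves (c) and completes the induction.

By (b), any further inequality valid for a corner polyhedron of the run is implied by rows already present. Adding it affects neither the feasibility of the later bases nor the pivots just described. ∎

Each corner polyhedron in this run has exactly one nontrivial facet, so all rules that use its nontrivial facets produce the same inequality. Gomory's mixed integer cut from (9) is also (11).

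The recurrence has a familiar source. At $z=0$ the rows $s_t\ge0$ are difference constraints on three nodes with a negative cycle. Each cut performs one triangle update of a shortest path computation, and in the presence of a negative cycle such updates can go on forever.

## MODIFIED DANTZIG CUTS WITH COMPLETE REOPTIMIZATION

The cuts of Dantzig, of Charnes and Cooper, and of Bowman and Nemhauser all have the form

$$\sum_{j\in J}x_j\ge1, \tag{13}$$

where $J\subseteq R$ and the equations (2) have no integer solution, of any sign, with $x_j=0$ for all $j\in J$. This is true whichever fractional row is used as the source. The slack $\sum_{j\in J} x_j-1$ becomes a new integer variable.

**THEOREM 3:** On the program

$$\max x_2\quad\text{subject to}\quad 3x_1+2x_2\le4,\quad -3x_1+x_2\le-2,\quad x_1+4x_2\le2,\quad x_1,x_2\ge0\text{ and integer},$$

the algorithm never stops if it uses only cuts (13) and retains them. Every linear program of the run has a unique optimal basis. In particular, the algorithm of [3] is not finite if primal feasibility is restored after every cut.

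**PROOF:** Put $\eta=x_2$ and $\zeta=x_1-1+x_2/6$. For $t\ge0$ let $\varepsilon=(-1)^t$ and $H_t=2^{t+4}/3$, and define

$$W_t=1+3\varepsilon\zeta-\tfrac32\eta,\qquad A_t=1-\varepsilon\zeta-\left(H_t-\tfrac32\right)\eta,\qquad B_t=1+2\varepsilon\zeta-H_t\eta .$$

The slacks of the three given rows are $W_1$, $W_0$ and $A_0$, and $W_{t+2}=W_t$. With $D_t=2^{t+4}-3\ge13$, direct substitution gives

$$B_t=A_t+W_t-1,\qquad A_{t+1}=A_t+B_t-1, \tag{14}$$

$$D_t\,\eta=4-3A_t-W_t=3-2A_t-B_t. \tag{15}$$

We claim that the nonbasic pairs are, in order,

$$(A_0,W_0),\ (A_0,B_0),\ (A_1,W_1),\ (A_1,B_1),\ \dots .$$

First we identify the cut at such a pair. By (14), each of $W_t,A_t,B_t$ has the form $1-r(x_1-1)-hx_2$ with integers $r,h$. For $W_t$ the pair $(r,h)$ is $(3,2)$ or $(-3,1)$. For $A_t$ we have $r=\pm1$. For $B_t$ we have $r=\pm2$, and $h$ is odd, since $h=5$ for $B_0$ and

$$B_{t+1}=2A_t+W_t+W_{t+1}-3.$$

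In every case $r$ and $h$ are coprime, so the function vanishes at some integer point. The set $J$ in (13) must therefore contain both nonbasic variables. By (14), the cut is $B_t\ge0$ at $(A_t,W_t)$ and $A_{t+1}\ge0$ at $(A_t,B_t)$.

It remains to check that each pair is optimal for the rows then present. Write $\theta=3\eta/2$, and omit terms with negative index.

At $A_t=W_t=0$ we have $\eta=4/D_t$, $\varepsilon\zeta=(\theta-1)/3$ and $H_t\eta=(4+2\theta)/3$. Hence

$$W_{t+1}=2-2\theta,\qquad A_{t-1}=\theta,\qquad B_{t-1}=1-\theta,\qquad B_{t-2}=\theta/2 .$$

At $A_t=B_t=0$ we have $\eta=3/D_t$, $\varepsilon\zeta=\theta/3$ and $H_t\eta=1+2\theta/3$. Hence

$$W_t=1,\qquad W_{t+1}=1-2\theta,\qquad A_{t-1}=\tfrac12+\theta,\qquad B_{t-1}=\tfrac12-\theta .$$

In both cases $0<\theta<1/2$, so these values are positive. The older slacks are positive because $A_{j-2}>A_j$ and $B_{j-2}>B_j$ when $\eta>0$. Also $x_2>0$, and $x_1>2/3$ by the second given row.

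Each basis is thus feasible and nondegenerate. By (15) its reduced costs are positive, so it is the unique optimal basis. Since $0<x_2<1$ throughout, the algorithm never stops. ∎

## Discussion and Comparison with Finite Methods

How weak a cut may be depends on how closely the bases are controlled.

| Bases at which cuts are taken | Cuts that guarantee finiteness |
|---|---|
| Lexicographic, sometimes infeasible | Modified Dantzig cuts suffice [3]. |
| Lexicographically optimal | Gomory cuts suffice [10]; cuts (13) do not (Theorem 3). |
| Arbitrary optimal | No tableau cuts suffice (Theorem 1). |

Solvers often collect cuts from several optimal bases in one round [8]. This does not help if the linear programming routine chooses them. Let $F$ be a polygon with $N$ vertices. In the proof of the lemma, each vertex of $F$ supplies a different two-dimensional face of an upper cone. Each cone has three such faces, so there are at least $N/3$ upper cones. At most two of them contain $e$, since $e$ does not span a ray of the fan. At least $N/3-2$ side bases are therefore available in every round.

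The next two propositions show that Theorem 1 is sharp in two respects. The rules they construct use the integer hull and are not meant for computation.

**PROPOSITION 1:** For bounded programs in two variables, there is a cut rule that is finite under every basis rule.

**PROOF:** Let $Q$ be the convex hull of the feasible integer points. If $Q$ is empty, use (3) with $\pi=0$. Otherwise let $\mathcal A$ be the finite set consisting of the original normals and a normal of each sign to each edge of $Q$. A segment counts as its own edge. We use, and retain, only cuts $\alpha\cdot X\le\max_{Y\in Q}\alpha\cdot Y$ with $\alpha\in\mathcal A$. There are finitely many of these, so it suffices to find one at each basis $R$ with a noninteger point $v$.

Let $C=\{d:\alpha_j\cdot d\le0\text{ for } j\in R\}$. We have $Q\subseteq v+C$ and $v\notin Q$. Since $C$ is pointed, $v\notin Q+C$. Some edge of $Q+C$ therefore gives an inequality violated by $v$. Its normal lies in $\operatorname{cone}(R)$. The edge is parallel to an edge of $Q$ or of $C$, so this normal belongs to $\mathcal A$ after scaling. ∎

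**PROPOSITION 2:** Suppose that the sum in (3) may extend over all variables that vanish at the current vertex, basic or not. Then, for bounded programs in any number of variables, there is a cut rule that is finite under every basis rule.

**PROOF:** We remove one vertex at a time, in the spirit of the finite methods of concave minimization [14]. Let $P$ be the current polytope and $v$ the noninteger vertex returned. Let $P'$ be the convex hull of the other vertices and the feasible integer points. Then $v\notin P'$. If $P'$ is empty, use $\pi=0$.

Otherwise take a finite description of $P'$ and add those inequalities that $v$ violates. The rest already hold on $P$, so the result is $P'$. The left side of each added inequality is maximized over $P$ at $v$. Its normal is therefore a nonnegative combination of the normals of rows tight at $v$, as required. Each round lowers the number of noninteger vertices by one. ∎

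Against some cut rules, then, the basis rule of Theorem 1 must exploit primal degeneracy. Theorem 2 shows that it need not do so against the strongest corner cuts. Cuts with negative coefficients in the current nonbasic variables, which can arise when the method selects other bases for itself, lie outside both theorems.

Theorem 1 cannot be strengthened to keep the bound wrong against every cut rule. If $x_0^*$ is the integer optimum, then $x_0\le x_0^*$ is a tableau cut at every optimal basis of greater value. We do not know whether the bound can be kept wrong against every rule whose cuts are valid for the corner polyhedron; Theorem 2 covers those that include its facet. We also do not know whether a 0-1 program can defeat all tableau cuts. The vertices of a 0-1 polytope lie on two parallel hyperplanes, so Theorem 1(a) does not apply to it.
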